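# WHEN ONLY STABLE PHASES COMPETE: TIGHT GUARANTEES FOR GREEDY SEARCH UNDER POOL-DEPENDENT UTILITY

Claude

*Autonomous unpublished manuscript*

## Abstract

In convex-hull screening, a query returns one energy, but the stability of the queried structure depends on the whole pool. Greedy search is known to be arbitrarily bad in general. Its known guarantee requires that no sequence of observations moves any stability probability by much. We give guarantees with no restriction on posterior movement, pool size or number of elements. For independent continuous energies, $n$ queries and $k$ distinct compositions, the Bayes-optimal policy beats greedy search by a factor of at most $\min\{(n+2)/2,\ 1+\sqrt k\}$. The leading constant $1/2$ is optimal on ternary systems, and the order $\sqrt k$ is optimal for independent Gaussians on binary systems. For mixtures of $\kappa$ product priors, both worst-case ratios scale linearly in $\kappa$. For correlated Gaussians with independent residuals, the ratio is at most polylogarithmic in the inverse greedy utility, and we find the exact exponent. For arbitrary priors on $N$ candidates, the worst-case ratio is exactly $N/n$. Finally, we improve the known loss bound $2n\epsilon$ under movement $\epsilon$ to the optimal $(n-1)\epsilon$.

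## 1 Introduction

A computed structure counts as stable when no mixture of competing phases has lower energy at its composition. Most competitors are never evaluated, so a search policy does not observe its own reward. Anonymous (2026) formalized this problem as *active search with pool-dependent utility*. That work studies the greedy policy Delta-Hull, which always queries the candidate most likely to be stable in the complete pool.

It proves two results about repeated greedy search. The loss is at most $2n\epsilon$ if every continuation changes every stability probability by at most $\epsilon$ (its Proposition 2). Without that condition, the approximation ratio is unbounded already with two queries (its Proposition 3). A large gap separates these statements. One informative outcome, however unlikely, can make the first bound vacuous. The counterexample, in turn, lets a single observation determine every energy in the pool. It therefore leaves open whether greedy search fails because of pool dependence or because of correlation.

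Our contributions are threefold. First, we show that pool dependence alone cannot cause an unbounded failure at a fixed budget or a fixed number of compositions. The reason is that deleting unstable candidates leaves the hull unchanged. Second, we extend the guarantee to dependent energies, including the Gaussian model class used by Anonymous (2026), and we make the weak-movement bound exact. Third, we construct convex-hull instances that match the bounds. Table 1 summarizes the results.

**Table 1: Worst-case performance of greedy search.** Here $V^\star$ and $G$ are the optimal and greedy utilities. Earlier bounds are those of Anonymous (2026).

| Prior | Quantity | Earlier | This paper |
|---|---|---|---|
| Independent, budget $n$ | $V^\star/G$ | none | $(\frac12+o(1))\,n$ |
| Independent continuous, $k$ compositions | $V^\star/G$ | none | $\Theta(\sqrt k)$ |
| Mixture of $\kappa$ products | $V^\star/G$ | $\ge\kappa/4$ at $n=2$ | $(\frac12+o(1))\,\kappa n$ |
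| Gaussian, rank-$r$ shared part, fixed $n$ and variance ratio | $V^\star/G$ as $G\to0$ | none | $\Theta(\log^{\min\{r,n-1\}/2}(1/G))$ |
| Arbitrary, $N$ candidates | $V^\star/G$ | $\Omega(\sqrt N)$ at $n=2$ | exactly $N/n$ |
| Movement at most $\epsilon$ | $V^\star-G$ | $\le 2n\epsilon$ | exactly $(n-1)\epsilon$ |

## 2 Hull Search under Pool-Dependent Utility

### 2.1 Feedback and terminal utility

The pool $C$ has $N$ candidates. Candidate $x$ has a known composition $c_x$ and a random energy $E_x$, and the joint prior is known. The candidates have $k$ distinct compositions. A finite set of reference phases, which includes the elements, has known energies.

For $A\subseteq C$, let $L_A(c)$ be the least energy of a convex combination of references and members of $A$ with composition $c$. For $x\in A$,

$$L_A(c_x)=\min\{E_x,\ L_{A\setminus\{x\}}(c_x)\}. \tag{1}$$

Given a tolerance $\tau\ge0$, the stability label is

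$$Y_x=\mathbf 1\{E_x\le L_{C\setminus\{x\}}(c_x)+\tau\}.$$

A policy adaptively queries $n$ distinct candidates, where $2\le n\le N$. It observes their energies and earns the sum of their labels. Randomization does not improve the optimum, so we consider deterministic policies.

Write $p(x)=\Pr(Y_x=1)$ and $p(S)=\sum_{x\in S}p(x)$, and write $p_h$ for probabilities given a history $h$. Greedy search queries an unqueried maximizer of $p_h$, with arbitrary tie-breaking. Its expected utility is $G$, and the optimal expected utility is $V^\star$.

### 2.2 Priors and scope

A prior is a *$\kappa$-mixture* if the energies are independent given a latent variable with at most $\kappa$ values. Independent energies correspond to $\kappa=1$. Their labels can still be strongly dependent. A prior is *continuous* if no energy has an atom.

A prior is *Gaussian with independent residuals* if

$$E=W+\varepsilon,\qquad W\sim\mathcal N(\mu,\Sigma),\qquad \varepsilon\sim\mathcal N(0,\Psi), \tag{2}$$

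where $W$ and $\varepsilon$ are independent and $\Psi$ is diagonal and positive definite. A random intercept plus a Gaussian process plus candidate-level noise has this form.

Observed candidates can be treated as references, and conditioning preserves each class. The guarantees therefore also apply to the remaining queries after any history.

## 3 Conditions for Greedy Guarantees

**Deleting queried candidates.** For $x\notin S$, let $Y_x^S$ be the label of $x$ in the smaller pool $C\setminus S$. It does not depend on the energies in $S$.

**Lemma 1 (Deletion).** *If no member of $S$ is stable, then $L_{C\setminus S}=L_C$. Consequently, for every prior and every $x\notin S$,*

$$Y_x\le Y_x^S,\qquad \Pr(Y_x^S=1)\le p(x)+p(S). \tag{3}$$

For independent energies, any history $h$ with queried set $S$ therefore satisfies

$$p_h(x)\le p(x)+p(S). \tag{4}$$

Probabilities may move far, but they can rise far only after the policy has queried candidates of substantial total stability probability.

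**Guarantees without weak movement.** Parts (a) and (b) of the next theorem are our main guarantees. Part (c) is elementary and serves as the baseline for unrestricted priors.

**Theorem 1 (Uniform guarantees for greedy hull search).** *The following hold for any number of elements and any reference set.*

*(a) For a $\kappa$-mixture and any $\tau\ge0$,*

$$V^\star\le\frac{\kappa(n+1)+1}{2}\,G.$$

*(b) For a continuous $\kappa$-mixture and $\tau=0$, at every budget,*

$$V^\star\le\kappa\,(1+\sqrt k)\,G.$$

*(c) For every prior, $V^\star\le (N/n)\,G$.*

All proofs are in Appendix A. As one consequence, greedy search among independent continuous polymorphs of a single composition earns at least half the optimum, whatever the budget and pool size. The counterexample of Anonymous (2026) has $K$ latent worlds and ratio at least $K/4$. Part (a) shows that any two-query example with that ratio needs $\Omega(K)$ mixture components.

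*Proof intuition.* By Eq. (4), the $t$-th query of any policy is worth at most $t$ times the best current probability. Applying this at each history visited by greedy search gives part (a). For part (b), split the discoveries according to whether the hull at their composition is unusually high. Discoveries on an unusually high hull are rare, because there are only $k$ compositions. For the other discoveries, the additive bound of Lemma 1 becomes multiplicative. Balancing the two terms gives $\sqrt k$.

**Correlated Gaussian energies.** For the model in Eq. (2), define

$$\gamma(\alpha)=\max_{|S|<n}\ \tfrac12\log\det\!\big(I+\alpha\Psi_S^{-1}\Sigma_S\big).$$

This is the maximum information gain of Srinivas et al. (2010), with the noise variances divided by $\alpha$.

**Theorem 2 (Gaussian guarantee).** *Under Eq. (2), for every $\tau\ge0$ and $\alpha>1$,*

$$V^\star\le G+n\Big(\mathrm e^{\gamma(\alpha)}\,\frac{n+1}{2n}\,G\Big)^{1-1/\alpha}. \tag{5}$$

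*Suppose that $\operatorname{rank}\Sigma\le r$, that $\Sigma_{xx}\le s\Psi_{xx}$ for all $x$, and that $0<G<1$. Then*

$$\frac{V^\star}{G}\le 1+\mathrm e\,n\big(1+ns\log(\mathrm e/G)\big)^{\min\{r,n-1\}/2}. \tag{6}$$

If $G\ge1$, the ratio is trivially at most $n$. The bound (6) does not depend on pool size, even for a full-rank kernel. For fixed $n$ and $s$, the ratio can diverge only as $G\to0$, and then only polylogarithmically.

**Weak posterior movement.** Only upward movement needs to be controlled, and the resulting constant is exact.

**Proposition 1 (Exact loss under weak movement).** *Suppose that $p_h(x)\le p(x)+\epsilon$ for every history $h$ with fewer than $n$ observations and every unqueried $x$. Then*

$$V^\star-G\le(n-1)\epsilon.$$

*For every $n$ and $\epsilon\in(0,1]$, binary instances with $|p_h(x)-p(x)|\le\epsilon$ approach equality.*

**Two-step decision value.** Order the candidates so that $p_1\ge p_2\ge\cdots$. Let $D_j\ge0$ be the expected increase in the best remaining probability caused by observing candidate $j$. Proposition 1 of Anonymous (2026) expresses the two-query gain from opening with $j\ge2$ as $D_j-D_1-(p_2-p_j)$. For independent energies, Eq. (4) gives $D_j\le p_j$. An exact two-step planner may therefore discard every first action $j\ge3$ with $p_j\le p_2/2$.

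## 4 Matching Instances

**Theorem 3 (Tightness).** *There are convex-hull instances with $\tau=0$, exact energy observations and equal query costs that have the following properties, under every tie-breaking rule.*

*(a) For every $\kappa$ and all large $n$, a ternary $\kappa$-mixture has*

$$V^\star/G\ge\kappa\big(n/2-O(\sqrt{n\log n})\big).$$

*A binary $\kappa$-mixture has $V^\star/G\ge(1/4-o(1))\kappa n$. The error terms are uniform in $\kappa$.*

*(b) For every $\kappa$ and all large $k$, a continuous binary $\kappa$-mixture with at most $k$ compositions has $V^\star/G\ge c\kappa\sqrt k$ at some budget. Here $c>0$ is absolute. For $\kappa=1$ the energies are independent Gaussians.*

*(c) For all $2\le n\le N$ and $s>0$, Gaussian instances with $\operatorname{rank}\Sigma=1$ and $\Sigma_{xx}\le s\Psi_{xx}$ have $V^\star/G$ arbitrarily close to $N/n$.*

*(d) For all $1\le r<n$ and $s>0$, there is a sequence of Gaussian instances with $\operatorname{rank}\Sigma=r$, $\Sigma_{xx}\le s\Psi_{xx}$ and $G\to0$, along which $V^\star/G\ge c_{n,s}\log^{r/2}(1/G)$ for some $c_{n,s}>0$.*

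Parts (a) and (b) use non-elemental references, as the earlier counterexample does. Parts (c) and (d) use one composition and elemental references only. Part (c) shows that the independence assumption in Theorem 1 cannot be replaced by small Gaussian correlation. A dependence on $G$ such as that in Theorem 2 is necessary.

*Proof intuition.* For parts (a) and (b), we embed a tree in a hull so that a low-energy node makes all its descendants unstable. A planner finds a path without such nodes, while slightly more probable decoys occupy greedy search. Exploring for half the budget and then exploiting gives $n/4$. A third element lets the hull have a hidden random tilt. Each query then explores for one tilt while earning reward under all tilts explored before, which doubles the ratio.

## 5 Related work

When queries reveal labels, Garnett et al. (2012) show that deeper lookahead can be better by an arbitrary factor. Jiang et al. (2017) rule out constant-factor approximation by polynomial-time policies with oracle access to conditional probabilities. Both results rely on correlated observations, since greedy search is optimal when the observed labels are independent. Theorem 3 shows that hull search has a growing gap even when all observations are independent. Our constructions reuse the idea of decoys and jointly positive groups from Garnett et al. (2012). The references on a parabola and the probe that reveals a latent state come from Anonymous (2026).

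Stochastic probing with independent items has constant adaptivity gaps for monotone submodular objectives (Asadpour & Nazerzadeh, 2016; Bradac et al., 2019). Fujii & Sakaue (2019) bound greedy performance through an adaptive submodularity ratio and give a general estimate of that ratio for product priors. The gap bounds and that estimate require the utility to depend only on the states of selected items, which fails here. The recursion that finishes our proof of Theorem 1(a) is the standard one of Nemhauser et al. (1978), in the adaptive form of Golovin & Krause (2011) and Fujii & Sakaue (2019).

The geometric fact behind Lemma 1 is classical. Properties of this kind underlie path-independent choice (Plott, 1973) and violator spaces (Gärtner et al., 2008). Our contribution is to use it to control adaptive search. The Hölder step in Theorem 2 is the Sibson-information inequality of Esposito et al. (2021), which we apply to the labels $Y_x^S$.

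## 6 Conclusion

Hull competition and energy correlation contribute differently to the value of planning. Competition alone costs greedy search a factor of at most $(n+2)/2$, and at most $1+\sqrt k$ for continuous energies and zero tolerance. A latent state with $\kappa$ values multiplies these worst cases by about $\kappa$. Gaussian dependence contributes a power of $\log(1/G)$.

These are worst-case statements for exact posterior probabilities, and they do not predict the small gaps reported on MatPES. The leading constant for binary systems, which lies between $1/4$ and $1/2$, remains open. So do the best constant in the $\sqrt k$ bound and the best dependence on $n$ and $s$ in Eq. (6).

## A Additional results and proofs

### A.1 Deletion and greedy comparison

**Proof of Lemma 1.** An unstable $y$ has $E_y>L_C(c_y)$. A convex combination with positive weight on $y$ can then be strictly improved by replacing $y$ with a minimizing combination at $c_y$. Hence minimizing combinations use no unstable candidates, which proves the first claim.

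Deleting candidates can only raise the hull, so $Y_x\le Y_x^S$. By Eq. (1), $Y_x=\mathbf 1\{E_x\le L_C(c_x)+\tau\}$, and the same formula holds for $Y_x^S$ with $L_{C\setminus S}$. The two labels thus agree unless some member of $S$ is stable. A union bound gives Eq. (3). □

We use the following notation.

- $M$ is the sum of the $n$ largest values of $p$.
- $\theta(h)$ is the largest value of $p_h$ among unqueried candidates.
- $F(h)$ is the largest expected reward obtainable from at most $n$ further queries after $h$.
- $h_j$ is the greedy history after $j$ queries, and $G_j$ is the expected reward of those queries.

By the tower property, $G_{j+1}-G_j=\mathbb E\,\theta(h_j)$.

**Lemma 2 (Greedy comparison).** *For every prior, $G\ge M$. Moreover, $V^\star\le G_j+\mathbb E F(h_j)$ for $0\le j<n$.*

**Proof.** We prove the first claim by induction on the budget, the case of one query being immediate. Let $x_1,\dots,x_n$ be the $n$ most probable candidates, with $x_1$ the greedy choice. By induction, the remaining greedy queries earn at least $\sum_{i\ge2}p_{h_1}(x_i)$ given $h_1$. This sum has expectation $M-p(x_1)$.

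For the second claim, run an optimal policy from its beginning after $h_j$, reusing any energy that is already known. It makes at most $n$ new queries. Its selected set is contained in the union of these queries and the first $j$ greedy queries. □

### A.2 Proofs of the guarantees

**Proof of Theorem 1(a).** Suppose first that the energies are independent. After a history with queried set $S$, the energies outside $S$ keep their prior law, so Eq. (3) implies Eq. (4). Apply this with the posterior at $h$ as the prior. The $t$-th further query succeeds with conditional probability at most $t\theta(h)$. Hence $F(h)\le\binom{n+1}2\theta(h)$.

For a $\kappa$-mixture, let $\pi_w$ be the posterior weight of component $w$ at $h$, and let $\theta_w$ be the value of $\theta(h)$ within that component. Then $\pi_w\theta_w\le\theta(h)$. Revealing the component can only help, so

$$F(h)\le\binom{n+1}2\sum_w\pi_w\theta_w\le R\,\theta(h),\qquad R=\kappa\binom{n+1}2.$$

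Lemma 2 gives $V^\star-G_j\le R(G_{j+1}-G_j)$. Iterating,

$$G\ge\big(1-(1-1/R)^n\big)V^\star\ge\frac nR\Big(1-\frac{n-1}{2R}\Big)V^\star.$$

Since $2R\ge n(n-1)$, we have $(1+\frac n{2R})(1-\frac{n-1}{2R})\ge1$. Thus $V^\star\le(R/n+1/2)G$. □

**Proof of Theorem 1(b).** Start with independent energies. If $M=0$ there is nothing to prove. Otherwise fix $\lambda>0$ and define

$$\Pi_c(e)=\Pr(L_C(c)\ge e),\qquad \omega_c(e)=\min\{1,\Pi_c(e)/\lambda\}.$$

Split each reward as

$$Y_x=Y_x\big(1-\omega_{c_x}(E_x)\big)+Y_x\,\omega_{c_x}(E_x). \tag{7}$$

*The first term.* Almost surely, each composition $c$ has at most one stable candidate, and that candidate has energy $L_C(c)$. As for any real random variable and its survival function, $\Pr(\Pi_c(L_C(c))\le u)\le u$. Hence

$$\mathbb E\big[1-\omega_c(L_C(c))\big]=\int_0^1\Pr\big(\Pi_c(L_C(c))<\lambda u\big)\,du\le\frac\lambda2.$$

Even when summed over the entire pool, the first term of Eq. (7) has expectation at most $k\lambda/2$.

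*The second term.* Fix a set $S$ and a candidate $x\notin S$, and put $c=c_x$. Define

$$q(e)=\Pr\big(L_{C\setminus\{x\}}(c)\ge e\big),\qquad q^S(e)=\Pr\big(L_{C\setminus(S\cup\{x\})}(c)\ge e\big).$$

Independence and Eq. (1) give $\Pi_c(e)=\Pr(E_x\ge e)\,q(e)$. Together with Lemma 1 they also give

$$0\le\Pr(E_x\ge e)\big(q^S(e)-q(e)\big)=\Pr(L_{C\setminus S}(c)\ge e)-\Pr(L_C(c)\ge e)\le p(S).$$

Multiplying by $q(e)$ yields $\Pi_c(e)\big(q^S(e)-q(e)\big)\le p(S)q(e)$. Since $\omega_c\le1$ and $\omega_c\le\Pi_c/\lambda$,

$$\omega_c(e)\,q^S(e)\le q(e)\big(1+p(S)/\lambda\big).$$

Integrating against the law of $E_x$ gives

$$\mathbb E\big[Y_x^S\,\omega_c(E_x)\big]\le p(x)+p(x)p(S)/\lambda. \tag{8}$$

Now suppose that a policy has queried $S$ and selects $x$ next. We have $Y_x\le Y_x^S$, and the energies outside $S$ still have their prior law. So Eq. (8) bounds the conditional expectation of the second term of Eq. (7). Along any trajectory $x_1,\dots,x_n$, these bounds sum to

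$$\sum_t p(x_t)+\frac1\lambda\sum_{i<t}p(x_i)p(x_t)\le M+\frac{M^2}{2\lambda}.$$

*Combining the terms.* We obtain $V^\star\le k\lambda/2+M+M^2/(2\lambda)$. The choice $\lambda=M/\sqrt k$ gives $V^\star\le(1+\sqrt k)M$.

For a mixture with weights $\pi_w$, let $M_w$ be the value of $M$ in component $w$. Then $\pi_wM_w\le M$. Revealing the component gives

$$V^\star\le(1+\sqrt k)\sum_w\pi_wM_w\le\kappa(1+\sqrt k)M.$$

Finally, $M\le G$ by Lemma 2. □

**Proof of Theorem 1(c).** We have $V^\star\le p(C)\le(N/n)M\le(N/n)G$. □

**Proof of Theorem 2.** Condition throughout on a history $h$. The unqueried energies satisfy Eq. (2) with the same residual variances and with $W\sim\mathcal N(\mu',\Sigma')$, where $\Sigma'\preceq\Sigma$.

Fix a continuation policy and a step $t\le n$. The sequence $o\in\mathbb R^{t-1}$ of its earlier observations determines their candidate set $S$ and the next query $x$. Let $\varphi_A$ denote the centered Gaussian density with covariance $A$. Given $W=w$, the sequence $o$ has density $f_w(o)=\varphi_{\Psi_S}(o-w_S)$, and the unqueried energies keep their conditional law.

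For the set $S$ and candidate $x$ determined by $o$, put $g_w(o)=\Pr(Y_x^S=1\mid W=w,h)$. Then $0\le g_w\le1$, and Eq. (3) gives $\mathbb E_W\,g_W(o)\le t\theta(h)$. By Hölder's inequality, the expected reward at step $t$ is at most

$$\int\mathbb E_W\big[f_W(o)g_W(o)\big]\,do\le(t\theta(h))^{1-1/\alpha}\int\big(\mathbb E_Wf_W(o)^\alpha\big)^{1/\alpha}do. \tag{9}$$

Put $\Delta_S=\det(I+\alpha\Psi_S^{-1}\Sigma'_S)$, so that $\Delta_S\le\mathrm e^{2\gamma(\alpha)}$. Gaussian integration gives

$$\mathbb E_W\exp\Big(-\frac\alpha2(o-W_S)^\top\Psi_S^{-1}(o-W_S)\Big)=\Delta_S^{-1/2}\exp\Big(-\frac\alpha2(o-\mu'_S)^\top(\Psi_S+\alpha\Sigma'_S)^{-1}(o-\mu'_S)\Big).$$

Therefore

$$\big(\mathbb E_Wf_W(o)^\alpha\big)^{1/\alpha}=\Delta_S^{(1-1/\alpha)/2}\,\varphi_{\Psi_S+\alpha\Sigma'_S}(o-\mu'_S).$$

The last factor is the density of the observation sequence when the same policy runs on energies drawn from $\mathcal N(\mu',\Psi+\alpha\Sigma')$. It integrates to one, even though $S$ depends on $o$. So Eq. (9) is at most $(\mathrm e^{\gamma(\alpha)}t\theta(h))^{1-1/\alpha}$. Summing over $t$ and using concavity,

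$$F(h)\le n\Big(\mathrm e^{\gamma(\alpha)}\,\frac{n+1}2\,\theta(h)\Big)^{1-1/\alpha}.$$

Some $j<n$ has $\mathbb E\,\theta(h_j)\le G/n$. Lemma 2 at this $j$ and Jensen's inequality prove Eq. (5).

For Eq. (6), note that $\Psi_S^{-1}\Sigma_S$ has at most $\min\{r,n-1\}$ nonzero eigenvalues. Each is at most the trace, which is at most $ns$. Take $\alpha=\log(\mathrm e/G)$, for which $G^{-1/\alpha}\le\mathrm e$. □

### A.3 Embedding a forest in a binary hull

Stability is unchanged by an invertible affine change of composition coordinates. It is also unchanged when an affine function of composition is subtracted from all energies. We may therefore use $u\in[-1,1]$ as the binary composition and leave the elemental energies unnormalized.

Fix $\Gamma\ge4$. A node $y$ at position $u_y$ with scale $r_y>0$ has *depth* $d_y$ if its energy is $u_y^2-r_y^2d_y$. Call it *absent* if $d_y<0$, *shallow* if $0<d_y\le1$, and *deep* if $9\le d_y\le\Gamma^2$.

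**Lemma 3 (Forest embedding).** *Every finite rooted forest admits positions in $[0,1/2]$, scales, and references on the parabola $e=u^2$ with the following property. If each node is absent, shallow or deep, then a node is stable exactly when it is not absent and has no deep proper ancestor. Each stable node has a supporting line that lies below the whole parabola.*

**Proof.** Let $B$ bound the number of roots and the number of children of each node. Roots have level 1, and nodes at level $j$ have scale $r_j=\frac12(2\Gamma B)^{-j}$. Using indices $0\le i<B$, place the roots at $2\Gamma ir_1$ and the children of a level-$j$ node $y$ at $u_y+r_j+2\Gamma ir_{j+1}$.

By induction from the leaves, the proper descendants of $y$ lie in $[u_y+r_y,\,u_y+2r_y]$. In particular, all positions lie in $[0,1/2]$. Put references at $\pm1$ and at every $u_y$ and $u_y+3r_y$.

*Instability.* An absent node lies above the reference at its own position. Next suppose that $y$ has a deep proper ancestor $y'$ of scale $r$, and write $u_y=u_{y'}+\sigma r$ with $\sigma\in[1,2]$. At $u_y$, the chord from $y'$ to the reference at $u_{y'}+3r$ lies below the parabola by

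$$r^2\big[d_{y'}(1-\sigma/3)-\sigma(3-\sigma)\big]\ge r^2(3-\sigma)^2\ge r^2.$$

The node $y$ lies below the parabola by at most $\Gamma^2r_y^2\le r^2/4$. Hence it is unstable.

*Stability.* Suppose that $d_y>0$ and that $y$ has no deep proper ancestor. The line $u\mapsto u^2-(u-u_y)^2-r_y^2d_y$ passes through $y$ and lies below the parabola. Another node $y'$ lies above it whenever $r_{y'}^2d_{y'}\le(u_{y'}-u_y)^2$. This inequality holds in each of three cases.

- If $y'$ is an ancestor, then $d_{y'}\le1$ and the distance is at least $r_{y'}$.
- If $y'$ is a descendant, the distance is at least $r_y\ge\Gamma r_{y'}$.
- Otherwise the two nodes lie in the subtrees of distinct siblings or roots at some level $j$. Their distance is at least $(2\Gamma-2)r_j\ge\Gamma r_{y'}$. □

**Proof of Proposition 1.** The first query of any policy succeeds with probability $p(x_1)$. Each later query succeeds with conditional probability at most $p(x_t)+\epsilon$. Thus $V^\star\le M+(n-1)\epsilon$, and $G\ge M$ by Lemma 2.

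For tightness, apply Lemma 3 to isolated roots. Let $W$ be uniform on $\{1,\dots,J\}$ with $J\ge2$, and use these candidates:

- one probe of depth $-W$;
- $J$ groups of $n-1$ candidates, where the members of group $W$ independently have depth $1$ with probability $\epsilon$;
- $n$ independent decoys, each of depth $1$ with probability $2\epsilon/J$.

All remaining depths are $-1$. The posterior stability probability of an unqueried candidate always lies in $[0,\epsilon]$, so the movement condition holds. Greedy search queries the decoys and earns $2n\epsilon/J$. Querying the probe and then group $W$ earns $(n-1)\epsilon$. Let $J\to\infty$. □

### A.4 The budget lower bound

**Proof of Theorem 3(a).** Put

$$b=\lceil\log_2n\rceil,\qquad T=\lceil\sqrt{n/b}\,\rceil,\qquad m=\lfloor n/T\rfloor-5b.$$

*The forest.* Take $n$ roots and give every non-leaf node $n$ children. The levels form $T$ consecutive stages of $m-1+b$ levels each. A node at the $j$-th level of its stage is independently *blocked* with probability

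$$a_j=\begin{cases}1/(m+1-j),&j<m,\\ 1/2,&j\ge m,\end{cases}$$

and is otherwise *clear*. The products telescope, and for large $n$,

$$a_j\prod_{l<j}(1-a_l)\le\frac1m,\qquad \prod_j(1-a_j)=\frac{2^{-b}}m\le\frac1{mn},\qquad \sum_j\frac{a_j}{1-a_j}=\sum_{i<m}\frac1i+b\le2b. \tag{10}$$

Add $n$ isolated roots as decoys, and apply Lemma 3 with $\Gamma=4$.

*The ternary hull.* Use composition coordinates $(u,z)$ and a large constant $\Lambda$. The references of Lemma 3 and the decoys lie on $z=0$, and each decoy has depth $1$ or $-1$. A node $y$ in stage $t$ has

$$\text{composition }\big(u_y,\ -2r_y^2\,16^{-t}/\Lambda\big),\qquad\text{energy }u_y^2-r_y^2\beta_y,$$

where $\beta_y=16$ if $y$ is blocked and $\beta_y=1$ if it is clear.

Add two *tilt phases*. One is at $(0,1)$ with energy $\Lambda16^{I_+}$, and the other is at $(0,-1)$ with energy $-\Lambda16^{I_-}$. The indices $I_\pm\in\{1,\dots,T\}$ are independent of each other and of everything else, with

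$$\Pr(I_\pm=i)\propto\eta^{\pm i},\qquad \eta=1/(\kappa mnT^2).$$

Thus $\Pr(I_-=i,I_+=j)=v\eta^{j-i}$ for some $v>0$. With $\omega=v/(\kappa m)$, we get

$$\Pr(I_-<I_+)\le T^2\eta v=\omega/n. \tag{11}$$

The elements are the corners of a triangle that contains all these compositions. Give them energies high enough to lie above the finitely many supporting planes used below.

*Labels when $I_->I_+$.* The midpoint $(0,0)$ of the tilt phases has energy at most $-\Lambda$. The composition of any node or decoy is a mixture of $(1,0)$, $(0,-1)$ and this midpoint, with weight at least $1/4$ on the midpoint. That mixture has energy at most $1/2-\Lambda/4$. For large $\Lambda$, every node and decoy is unstable.

*Labels when $I_-=I_+=i$.* Subtract $\Lambda16^iz$ from all energies. Both tilt phases now have energy zero, and a stage-$t$ node has depth $\beta_y-2\cdot16^{i-t}$. Its type is as follows.

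| | $i<t$ | $i=t$ | $i>t$ |
|---|---|---|---|
| blocked | deep | deep | absent |
| clear | shallow | absent | absent |

We claim that, for large $\Lambda$, the labels are those that Lemma 3 assigns to these types. A supporting line from the lemma extends to a plane that is constant in $z$. This plane is nonpositive at $u=0$, so it also lies below the tilt phases. Stable nodes therefore remain stable.

If the lemma makes $y$ unstable, some mixture has first coordinate $u_y$ and energy below that of $y$ by a margin independent of $\Lambda$. The $z$-coordinates of this mixture and of $y$ are both $O(1/\Lambda)$. Correct the difference by mixing in one of the points $(u_y,\pm1/2)$ with weight $O(1/\Lambda)$. Each of these points is a mixture of $(\pm1,0)$ and $(0,\pm1)$ with energy at most one. The correction costs $O(1/\Lambda)$ in energy, so $y$ remains unstable. There are finitely many configurations, so a single $\Lambda$ works for all of them.

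*The candidates.* Let $W$ be uniform on $\{1,\dots,\kappa\}$. Represent each non-decoy node by $\kappa$ candidates at its composition. Copy $W$ has the energy given above, and the other copies have the strictly higher energy $u_y^2$. Add a probe at $(1,0)$ with energy $1+W$. It is never stable.

Represent a tilt phase, with random energy $X$ and largest possible value $x^*$, by a reference of energy $x^*$ and $J$ independent candidates at the same composition. Each candidate exceeds $e$ with probability $\Pr(X>e)^{1/J}$ for $e<x^*$, and its remaining mass is at $x^*+1$. The lowest energy at this composition has the law of $X$. A candidate can be stable only if its energy is below $x^*$, which has probability $1-\Pr(X=x^*)^{1/J}$. Choose $J$ so that this is at most $\omega$.

Finally, put $\vartheta=\omega(1+(T+2)/n)$. Let each decoy independently have depth $1$ with probability $\vartheta/(Tv)$. All energies are independent given $W$.

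*Greedy utility.* Condition on any observations of decoys. An unqueried decoy is stable with probability in $[\vartheta,\vartheta+\omega/n]$.

Now consider a candidate in stage $t$. It can be stable only if it is copy $W$. When $I_-=I_+=i$, there are three cases.

- If $i>t$, it is unstable.
- If $i=t$, it must be blocked, and its ancestors within stage $t$ must be clear.
- If $i<t$, all its ancestors in stage $i$ must be clear.

By Eqs. (10) and (11), its stability probability is at most

$$\frac v\kappa\Big(\frac1m+\frac T{mn}\Big)+\frac\omega n<\vartheta.$$

The tilt candidates and the probe also have probability below $\vartheta$. Greedy search therefore queries only decoys, and $G\le\omega(n+T+3)$.

*A better policy.* Query the probe, and use only copy $W$ afterwards. Query roots until one is clear. Then query its children until one is clear, and continue down the forest.

The number of blocked nodes encountered is dominated by a sum of independent geometric variables. By Eq. (10) and $a_j\le1/2$, this sum has mean at most $2Tb$ and variance at most $4Tb$. By Chebyshev's inequality, it is below $4Tb$ with probability at least $1-1/(Tb)$. In that case no list of children is exhausted, and the policy finds a complete clear path within

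$$1+T(m-1+b)+4Tb\le n$$

queries.

The walk is independent of $I_\pm$. When $I_-=I_+=i$, all path nodes in stages after $i$ are stable, and there are at least $m(T-i)$ of them. Summing over $i$,

$$\frac{V^\star}G\ge\Big(1-\frac1{Tb}\Big)\frac{\kappa m^2T(T-1)}{2(n+T+3)}.$$

Since $mT=n-O(\sqrt{n\log n})$ and $1/T=O(\sqrt{\log n/n})$, the ternary claim follows.

*The binary case.* Take $T=2$, so that $m=n/2-O(\log n)$. Omit the coordinate $z$ and the tilt phases, and give the nodes their depths for $i=1$. Give inactive copies depth $-2$. Set $v=1$, and let each decoy have depth $1$ with probability $\vartheta$. The same estimates give $G\le(n+5)/(\kappa m)$ and $V^\star\ge(1-1/(2b))m$. The ratio is at least $(1/4-o(1))\kappa n$. □

### A.5 The composition lower bound

**Proof of Theorem 3(b).** Let $d\ge2$, $Q=3^d$ and $n=290Q$.

*The forest.* Start with three roots and branch three ways down to level $d$. Give each level-$d$ node a single child. Call all these nodes *gates*. Each of the $Q$ gates at level $d+1$ has $Q$ leaf children, called *targets*. Add $n$ decoys and one probe as isolated roots. Embed the forest by Lemma 3. It has at most $Q^2+300Q$ positions.

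*The candidates.* Below, each $\xi$ is a fresh standard Gaussian.

- A gate at level $j$ consists of $J_j=\lceil2^{1-j}Q\rceil\le4Q2^{-j}$ candidates with depths $\Gamma(\xi-t_j)$. The depth of the gate is the largest of these. Choose $t_j$ so that the gate is absent with probability $1/2$ for $j\le d$, and with probability $(2/3)^d$ for $j=d+1$.
- A target has depth $1/2+\xi/\Gamma$.
- A decoy has depth $(\xi-t)/\Gamma$, where $t$ makes the depth positive with probability $3/(\kappa Q)$.

Let $W$ be uniform on $\{1,\dots,\kappa\}$. Replace each gate or target candidate by $\kappa$ copies at the same composition. Copy $W$ has the law above, and the other copies have independent depths uniform on $(-2,-1)$. The probe has depth uniform on $(-W-1,-W)$. For $\kappa=1$ omit the probe, so that all energies are independent Gaussians.

Call an outcome *regular* if every gate is absent or deep, every target is shallow, and every decoy is absent or shallow. The probability $\delta$ of an irregular outcome tends to zero as $\Gamma\to\infty$. Fix $\Gamma$ so that $\delta\le1/(20\kappa Q)$.

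*Greedy utility.* In a regular outcome, a stable gate candidate must be an active copy, must be the lowest in its gate, and must have only absent ancestors. These conditions have probability $2^{1-j}/(\kappa J_j)\le1/(\kappa Q)$. For a target, the corresponding probability is $2^{-d}(2/3)^d/\kappa=1/(\kappa Q)$.

Suppose that only absent or shallow decoys have been observed. By independence, every non-decoy then has stability probability at most $1/(\kappa Q)+\delta$. Every unqueried decoy has stability probability at least $3/(\kappa Q)-\delta$. So greedy search queries only decoys in every regular outcome, and

$$G\le n\Big(\frac3{\kappa Q}+\delta\Big)\le\frac{1160}\kappa.$$

*A better policy.* Learn $W$ from the probe. Level by level, query all active candidates of every gate whose ancestors are all absent. The expected number of these queries is at most

$$\sum_{j\ge1}3^j\,2^{1-j}\cdot4Q2^{-j}=24Q.$$

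By Markov's inequality, the number exceeds $288Q$ with probability at most $1/12$.

Let $X$ count the paths from a root to level $d+1$ on which every gate is absent. Each of the $Q$ paths has this property with probability $1/Q$, so $\mathbb EX=1$. Fix one path. For $0\le j<d$, there are $2\cdot3^{d-j-1}$ paths that share exactly $j$ gates with it. Given that the fixed path is all absent, each of these is all absent with probability $2^j/Q$. Hence

$$\mathbb EX^2\le1+\frac23\sum_{j\ge0}(2/3)^j=3,$$

and Cauchy–Schwarz gives $\Pr(X\ge1)\ge1/3$.

With probability at least $1/3-1/12-\delta\ge1/5$, the outcome is regular and the policy finds such a path with at least $Q$ queries left. It then queries the $Q$ targets below the path, all of which are stable. Thus $V^\star\ge Q/5$ and $V^\star/G\ge\kappa Q/5800$. Take the largest $d$ with $Q^2+300Q\le k$. □

### A.6 The Gaussian lower bounds

**Proof of Theorem 3(c) and (d).** Put all candidates at the midpoint of a binary system whose elements have energy zero. Call a candidate *low* if its energy is at most zero. A stable candidate is low, a unique low candidate is stable, and almost surely at most one candidate is stable.

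*The prior.* Let $\rho^2=s/(1+s)$ and $Z\sim\mathcal N(0,I_r)$. A candidate with loading $b_x\in\mathbb R^r$, where $|b_x|\le\rho$, has

$$E_x=a-X_x,\qquad X_x=\langle b_x,Z\rangle+\sqrt{1-|b_x|^2}\,\xi_x,$$

with independent standard Gaussians $\xi_x$. Then $\Sigma_{xx}\le s\Psi_{xx}$. The candidate is low with probability $\vartheta=\Pr(\xi\ge a)$. We let $a\to\infty$, keeping $N$ at most polynomial in $a$.

The pool has three parts:

- $r$ probes, whose loadings are $\rho$ times the coordinate vectors;
- $n-1$ decoys with loading zero and with means lowered so that each is low with probability $\vartheta'=(1+1/a)\vartheta$;
- groups of targets, where the members of a group share one loading.

Two non-decoys have correlation at most $\rho^2$. A tail bound for $X_x+X_y$ shows that both are low with probability at most $\exp(-a^2/(1+\rho^2))$. Decoys are independent of all other candidates. Since $\rho<1$ and $\log(1/\vartheta)\sim a^2/2$, we have, uniformly in $x$,

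$$\Pr(x\text{ is low but unstable})=o(\vartheta). \tag{12}$$

*Greedy utility.* Suppose that only decoys have been queried and that none was low. An unqueried decoy is stable with probability at least $\vartheta'(1-N\vartheta')$, which exceeds $\vartheta$ for large $a$. Every non-decoy is stable with probability at most $\vartheta$. So unless some decoy is low, greedy search queries all the decoys and then one other candidate. As the total reward is at most one,

$$\vartheta\le G\le(n-1)\vartheta'+\vartheta=(1+o(1))\,n\vartheta. \tag{13}$$

*A better policy.* Query the probes, and let $O\sim\mathcal N(0,I_r)$ be the vector of their $X$-values. Then query the group whose loading $b$ minimizes $|O-a\rho b|$.

For a target $x$, Gaussian regression gives $O=\rho b_xX_x+\zeta$, where $\zeta$ is centered, independent of $X_x$, and has covariance at most $I_r$. Given $X_x\ge a$, the overshoot $X_x-a$ has density proportional to $\mathrm e^{-at-t^2/2}$ on $t\ge0$. It is stochastically smaller than a half-normal variable, so its second moment is at most one. Therefore

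$$\mathbb E\big[\,|O-a\rho b_x|^2\ \big|\ x\text{ is low}\,\big]\le r+1.$$

The same bound holds for a decoy, by independence. Suppose that distinct groups have loadings at least $2\Delta/(a\rho)$ apart. By Markov's inequality and Eq. (12), each member of a group is both queried and stable with probability at least

$$\big(1-(r+1)/\Delta^2-o(1)\big)\vartheta. \tag{14}$$

*Part (c).* Take $r=1$. Divide $N-n$ targets into groups of size at most $n-1$, with fixed, distinct, nonzero loadings. Treat the decoys as one more group. We can take $\Delta\to\infty$ as $a\to\infty$. By Eq. (12) for the probe and Eq. (14) for all other candidates, $V^\star\ge(1-o(1))N\vartheta$. With Eq. (13) and Theorem 1(c), the ratio tends to $N/n$.

*Part (d).* Take $\Delta^2=2(r+1)$ and groups of size one, so that the policy needs $r+1\le n$ queries. Let the target loadings form a maximal $2\Delta/(a\rho)$-separated subset of the ball of radius $\rho$. By comparing volumes, there are $\Theta(a^r)$ targets, with constants depending only on $r$ and $s$. Equation (14) gives $V^\star=\Omega(a^r\vartheta)$. Equation (13) gives $G=O(n\vartheta)$ and $\log(1/G)\sim a^2/2$. Hence $V^\star/G\ge c_{n,s}\log^{r/2}(1/G)$. □
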